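# Strong Consistency from the Adjacency Matrix under Helpful Changes: A Staircase of Thresholds for the Binary Hypergraph Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Main Results. 3 Strong Consistency below $\sqrt n$. 4 Strong Consistency above $\sqrt n$. 5 Impossibility. 6 Conclusion.

## 1 Introduction

Group interactions, such as jointly written papers, are often stored only as pairwise counts. Community detection must then work with the adjacency matrix of a hypergraph, or with its combinatorial Laplacian, instead of the hyperedges. Li [Li24] asks whether this limited information suffices to recover the communities of a hypergraph stochastic block model. For the purely random model, it is known to cost nothing.

We ask whether this remains true when the data are *better* than the model. Suppose that, before the counts are taken, some groups inside a community are added and some groups that straddle the communities are removed. Such changes can only help an observer of the hypergraph. Can they hurt an observer of the matrix?

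They can, as soon as hyperedges have at least four vertices and the degrees grow like a power of $n$ above $\sqrt n$. We find the sharp recovery threshold for every hyperedge size. It is a step function of the degree exponent, and it *increases* with the degree, so a denser hypergraph can be harder to cluster than a sparser one.

### 1.1 Hypergraphs and Their Matrices

**Definition 1.1.** *(Adjacency matrix)* An $m$-uniform hypergraph $H$ is a set of $m$-subsets of $[n]$, called hyperedges. Its adjacency matrix $A(H)$ has zero diagonal, and $A(H)_{ij}$ is the number of hyperedges containing both $i$ and $j$.

The combinatorial Laplacian is $L=D-A$, where $D$ is the diagonal matrix of row sums. Since $L$ and $A$ determine each other, our results apply to either one.

### 1.2 HSBM and Helpful Changes

A *bisection* is a vector $\sigma\in\{\pm1\}^n$ with $\sum_i\sigma_i=0$. A vertex set is *$\sigma$-pure* if $\sigma$ is constant on it, and *$\sigma$-mixed* otherwise.

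**Definition 1.2.** *(Binary $m$-uniform HSBM)* Fix $m\ge2$ and $a>b>0$, and let $d=d(n)$. Draw a uniform bisection $\sigma$. Include each $m$-set in $H$ independently, with probability $p_m$ if it is $\sigma$-pure and $q_m$ otherwise, where
$$p_m=\frac{a\,d}{\binom{n-1}{m-1}},\qquad q_m=\frac{b\,d}{\binom{n-1}{m-1}}.$$

**Definition 1.3.** *(Helpful change)* A hypergraph $\widetilde H$ is a helpful change of $(\sigma,H)$ if it is obtained from $H$ by adding $\sigma$-pure hyperedges and deleting $\sigma$-mixed ones. An *adversary* is a possibly randomized rule that sees $(\sigma,H)$ and returns a helpful change.

**Definition 1.4.** *(Robust strong consistency)* An estimator $\hat\sigma$ is robustly strongly consistent if, with probability $1-o(1)$, we have $\hat\sigma(A(\widetilde H))=\pm\sigma$ for every helpful change $\widetilde H$.

### 1.3 Recent Works

For $d=\log n$, Kim, Bandeira and Goemans [KBG18] showed that exact recovery from $H$ is possible when
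$$\mathbb D:=2^{1-m}(\sqrt a-\sqrt b)^2$$
exceeds $1$, and impossible when $\mathbb D<1$. Min-bisection of $A$ has its own threshold, which is in general more demanding. Gaudio and Joshi [GJ23] attained that threshold with a spectral method and with a semidefinite program, and recovered $\sigma$ from $A$ for all $a>b$ when $d\gg\log n$. Li [Li24] studies the second eigenvector of $L$ under the min-bisection condition.

Bresler, Guo and Polyanskiy [BGP24] proved that $A$ determines $H$ when $d=\log n$, so the information-theoretic threshold given $A$ is again $\mathbb D=1$. With Yao [BGPY25], they showed that a homogeneous random hypergraph of degree $n^\delta$ can be reconstructed from $A$ up to $\delta=(m-1)/(m+1)$. These arguments need the hypergraph to be random.

Helpful, or monotone, adversaries go back to Blum and Spencer [BS95] and Feige and Kilian [FK01]. In graphs they leave the exact recovery threshold unchanged [ABKK15, PW15], although they can move the weak recovery threshold [MPW16]. The closest result to ours is [GJ23, Lemma 2.1]. It says that the semidefinite program tolerates raising entries of $A$ inside communities and lowering entries between them. This does not cover Definition 1.3, because deleting a mixed hyperedge also lowers entries inside a community. We know of no earlier threshold for helpful changes made before aggregation.

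### 1.4 Notations

Constants $c,C$ and implicit constants may depend on all fixed parameters. "With high probability" means with probability $1-o(1)$, and $x_+=\max(x,0)$.

The two *$\sigma$-sides* of a set are its intersections with the communities. The smaller one is its *$\sigma$-minority*, with ties broken arbitrarily. When comparing bisections $\tau\ne\pm\sigma$, we write $U=\{i:\sigma_i\ne\tau_i\}$ and $\ell=|U|$, and choose the sign of $\tau$ so that $\ell\le n/2$. Both $U$ and its complement contain equally many vertices of each $\sigma$-sign. A set is *split* if it meets both $U$ and its complement. We put $w(e)=|e\cap U|\,|e\setminus U|$.

We use the disjointness lemma of Erdős and Tetali [ET90]. Consider a family of sets of possible hyperedges, and let $\lambda$ be the expected number of its members contained in $H$. Then
$$\mathbb P(H\text{ contains }t\text{ pairwise disjoint members})\le\lambda^t/t!.\tag{1}$$
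A given pair lies in $O(d/n)$ hyperedges in expectation. Hence, if $d\le n^{1-c}$, there is a constant $C_0$ such that with high probability
$$\text{every pair of vertices lies in at most }C_0\text{ hyperedges of }H.\tag{2}$$

## 2 Main Results

For $0<\delta<1$, put $\theta=1/(1-\delta)$. Given an integer $s\ge0$, call an integer $x$ with $s<x\le m-1-s$ *admissible* if
$$(s+1-\theta)\,x+(s-\theta)_+\,(m-1-s-x)\le(\theta-1)(s-1).\tag{3}$$
Let $g_s$ be the largest value of $x-s$ over admissible $x$, or $0$ if there is none. Define
$$\rho_m(\delta)=\frac1{m-1}\sum_{s\ge0}\binom{m-1}{s}g_s,\qquad \rho_m^*=\binom{m-2}{\lfloor (m-2)/2\rfloor}.$$
The function $\rho_m$ is a nondecreasing step function. It equals $1$ for $\delta<1/2$ and equals $\rho_m^*$ for $\delta$ near $1$. For every $m\ge4$, it jumps from $1$ to $m-2$ at $\delta=1/2$.

| $m$ | jumps at $\delta=$ | successive values of $\rho_m$ |
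|---|---|---|
| 2, 3 | none | 1 |
| 4 | 1/2 | 1, 2 |
| 5 | 1/2 | 1, 3 |
| 6 | 1/2, 3/5 | 1, 4, 6 |
| 7 | 1/2, 3/5, 8/13 | 1, 5, 15/2, 10 |
| 8 | 1/2, 3/5, 8/13, 5/8, 2/3 | 1, 6, 9, 12, 15, 20 |

**Theorem 2.1.** *Let $d=n^\delta$ with $0<\delta<1$.*

1. *If $a/b>\rho_m(\delta)$, there is a robustly strongly consistent estimator.*
2. *If $a/b<\rho_m(\delta)$ and $\delta$ is not a jump of $\rho_m$, there is an adversary against which every estimator based on $A(\widetilde H)$ recovers $\pm\sigma$ with probability $o(1)$.*

Both restrictions are needed for part 2. At these degrees every $a>b$ is recoverable from $A(H)$ by [GJ23], and from $\widetilde H$ by Remark 3.3.

Below $\sqrt n$ we prove more. For a bisection $\tau$, call a $\tau$-pure pair $ij$ *$\tau$-clean* if no vertex $z$ with $\tau_z\ne\tau_i$ has $A_{iz}A_{jz}>0$.

> **Algorithm 1** (Clean-pair comparison)
>
> Input: the matrix $A$.
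>
> 1. For bisections $\tau,\tau'$, let $\mathrm{Sc}(\tau,\tau')$ be the sum of $A_{ij}$ over pairs that are $\tau$-clean and $\tau'$-mixed.
> 2. Output a $\tau$ with $\mathrm{Sc}(\tau,\tau')>\mathrm{Sc}(\tau',\tau)$ for all $\tau'\ne\pm\tau$, if one exists.

**Theorem 2.2.** *If $d=o(\sqrt n)$ and $\liminf \mathbb D\,d/\log n>1$, then Algorithm 1 is robustly strongly consistent.*

At $d=\log n$, the threshold $\mathbb D=1$ of [KBG18, BGP24] therefore survives aggregation and helpful changes together. Min-bisection, which minimizes the total weight of mixed pairs, is optimal only on the top step of the staircase.

**Proposition 2.3.** *Let $\log n\ll d\le n$. Min-bisection is robustly strongly consistent if $a/b>\rho_m^*$, and is not if $a/b<\rho_m^*$.*

Section 3 proves Theorem 2.2. Section 4 proves Proposition 2.3 and part 1 of Theorem 2.1. Section 5 constructs the adversary for part 2.

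## 3 Strong Consistency below $\sqrt n$

In this section we assume the hypotheses of Theorem 2.2. We compare the scores in Algorithm 1 with
$$Z(\tau)=\sum_{e\in H\ \sigma\text{-pure}}w(e)-\sum_{e\in H\ \tau\text{-pure}}w(e).$$
Call a pair *spoiled* if it lies in a $\sigma$-pure hyperedge of $H$ but is not $\sigma$-clean for $A(H)$. Two lemmas are needed.

**Lemma 3.1.** *There is $\varepsilon>0$ such that, with high probability, $Z(\tau)\ge\varepsilon\ell d$ for all $\tau\neq\pm\sigma$.*

**Lemma 3.2.** *With high probability, every vertex lies in $o(d)$ spoiled pairs.*

*Proof of Theorem 2.2.* Let $A=A(\widetilde H)$. Helpful changes only lower the entries on $\sigma$-mixed pairs, so $\sigma$-clean pairs remain clean. By (2) and Lemma 3.2,
$$\mathrm{Sc}(\sigma,\tau)\ge\sum_{e\in H\ \sigma\text{-pure}}w(e)-o(\ell d).$$
Now take a pair that is $\tau$-clean and $\sigma$-mixed. Any hyperedge of $\widetilde H$ containing it is $\sigma$-mixed, and so belongs to $H$. It is also $\tau$-pure, because the pair is clean. Thus $\mathrm{Sc}(\tau,\sigma)\le\sum_{e\in H\ \tau\text{-pure}}w(e)$. By Lemma 3.1, $\sigma$ wins every comparison, and the output is $\pm\sigma$. □

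*Proof of Lemma 3.1.* No split set is pure for both bisections. The values of $w$ on $\sigma$-pure $m$-sets and on $\tau$-pure $m$-sets form the same multiset. With $\psi(y)=a(1-e^{-y})+b(1-e^y)$, independence gives
$$\log\mathbb E\,e^{-tZ(\tau)}\le-\frac d{\binom{n-1}{m-1}}\sum_{e\ \sigma\text{-pure}}\psi(t\,w(e)).\tag{4}$$
There are $\ell\binom{(n-\ell)/2}{m-1}$ pure $m$-sets with one vertex in $U$, and $O(\ell^2n^{m-2})$ with more.

Suppose $\ell\le\alpha n$ for a small constant $\alpha$. Choose $t$ with $e^{t(m-1)}=\sqrt{a/b}$, so that $\psi(t(m-1))=(\sqrt a-\sqrt b)^2$. Then (4) is at most $-(\mathbb D-O(\alpha))\ell d$. For small $\alpha$ and $\varepsilon$, Markov's inequality gives $\mathbb P(Z(\tau)<\varepsilon\ell d)\le n^{-(1+c)\ell}$. There are at most $n^\ell$ choices of $\tau$, so a union bound applies.

If $\ell>\alpha n$, choose $t$ so small that $\psi(tw)>0$ for $1\le w\le m^2$. Then (4) is at most $-c\ell d$, and a union bound over $2^n$ bisections applies. □

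*Proof of Lemma 3.2.* Fix $i$, and let $N(i)$ be its set of neighbors in $H$. If $ij$ is spoiled, some mixed hyperedge contains $j$ and another vertex of $N(i)$. There are two cases.

If that hyperedge contains $i$, then $ij$ lies in two hyperedges. The expected number of pairs of hyperedges sharing $i$ and another vertex is $O(d^2/n)$. Under (2), a constant fraction of such pairs can be chosen disjoint.

Otherwise the hyperedge avoids $i$ and has two vertices in $N(i)$. With probability $1-n^{-2}$ we have $|N(i)|\le Cd$. Given such an $N(i)$, the expected number of these hyperedges is $O(d^3/n)$.

Both expectations are $o(d)$. For fixed $\varepsilon>0$, (1) bounds the probability of $c\varepsilon d$ disjoint occurrences of either kind by $(o(1))^{c\varepsilon d}\le n^{-2}$, since $d\ge c\log n$. A union bound over $i$ finishes the proof. □

**Remark 3.3.** The proof of Lemma 3.1 does not use $d=o(\sqrt n)$, and helpful changes only increase $Z(\tau)$. An observer of $\widetilde H$ can make these comparisons directly, and so recovers $\sigma$ whenever $\liminf\mathbb D\,d/\log n>1$.

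## 4 Strong Consistency above $\sqrt n$

### 4.1 Sketch of Proof

We show that one matrix cannot have typical explanations under two different bisections. Every $\sigma$-mixed pair with $A_{ij}>0$ comes from the original hypergraph $H$. So every hyperedge of a rival explanation contains a complete bipartite graph whose edges are covered by $H$. The local sparsity of $H$ limits how many further pairs of that hyperedge can be covered, and this gives (3). The limit fails when hyperedges of the two explanations have a large intersection. These intersections enter the two explanations with opposite signs, and they cancel.

For a vertex set $W$, define
$$\omega(W)=\sum_{\{i,j\}\subset W}\frac{\sigma_i\sigma_j-\tau_i\tau_j}2=\Big(\sum_{i\in W\cap U}\sigma_i\Big)\Big(\sum_{j\in W\setminus U}\sigma_j\Big).$$
This is the number of $\tau$-mixed pairs in $W$ minus the number of $\sigma$-mixed pairs. A split pair is *positive* if it is $\sigma$-pure, and *negative* otherwise. These pairs have $\omega=1$ and $\omega=-1$ respectively, and unsplit pairs have $\omega=0$.

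The *type* of an $m$-set is the multiset of its labels $(\sigma_i,\tau_i)$. For $d=n^\delta$, put
$$\kappa(z)=1+\theta(z-2)=\theta(z-1-\delta)\quad(z\ge2),\qquad\kappa(0)=\kappa(1)=0.$$
A set $W$ with $2\le|W|\le m$ is *crowded* in $H$ if $\sum_{e\in H}\kappa(|e\cap W|)>\kappa(|W|)$.

We call $(\sigma,H)$ *typical* if (2) and the following two conditions hold.

- **(T1)** For every $\tau\neq\pm\sigma$ and every split type, the number of hyperedges of that type is within $(\log n/d)^{1/3}\ell d$ of its expectation.
- **(T2)** For every vertex $i$, a family of crowded sets that contain $i$ and are otherwise disjoint has at most $d/\log n$ members.

**Lemma 4.1.** *Condition (T1) holds with high probability when $d\gg\log n$. When $d=n^\delta$, the pair $(\sigma,H)$ is typical with high probability.*

Let $F$ be a fixed function of the type that vanishes on unsplit sets. For $1\le u<m$, let $[F]_u$ be its sum over the $2^m$ assignments of $\sigma$-signs to $m$ points, the first $u$ of which are in $U$. Put
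$$\nu_u=\frac d{\binom{n-1}{m-1}}\cdot\frac{(\ell/2)^u((n-\ell)/2)^{m-u}}{u!\,(m-u)!},\qquad \mu=\sum_{u=1}^{m-1}2u(m-u)\nu_u=\Theta(\ell d).$$
Counting $m$-sets through ordered tuples gives $\frac d{\binom{n-1}{m-1}}\sum_eF(e)=\sum_u\nu_u[F]_u+O(\ell d/n)$. Therefore (T1) implies
$$\sum_{e\in H\ \sigma\text{-pure}}w(e)=a\mu+o(\ell d),\qquad \sum_{e\in H\ \sigma\text{-mixed}}F(e)\le b\rho\mu+o(\ell d).\tag{5}$$
The second bound holds whenever $F\ge0$ and $[F]_u\le2u(m-u)\rho$ for all $u$. The same estimates, with purity taken for $\tau$, hold for a typical pair $(\tau,H')$.

We also use the ballot number $\beta(r,j)=\binom rj-\binom r{j-1}$. For $j\le r/2$, it counts the $\pm1$ sequences of length $r$ with $j$ minus signs and nonnegative partial sums. We have
$$\binom rj(r-2j)=r\,\beta(r-1,j),\qquad \sum_{s\le j}\binom{m-1}s(m-1-2s)=(m-1)\binom{m-2}j.\tag{6}$$

**Lemma 4.2.** *Let $0\le j\le(m-2)/2$. Let $F_j(e)=\omega(e)_+$ if the $\sigma$-minority of $e$ has size at most $j$, and $F_j(e)=0$ otherwise. Then $[F_j]_u\le2u(m-u)\binom{m-2}j$.*

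The value $x=m-1-s$ is admissible exactly when $(s+1)(m-s)-2\le\theta(m-2)$. Let $k$ be the largest $s\le(m-2)/2$ with this property. Then $g_s=m-1-2s$ for all $s\le k$. The main case is
$$\theta\ge2,\qquad k<\lfloor(m-2)/2\rfloor.\tag{7}$$
In this case $k\ge1$, and every $s$ with $k<s\le m/2$ satisfies
$$\kappa(m)<(s+1)(m-s)-1,\qquad\theta<s+1.\tag{8}$$

Assume (7). Let $e$ be a split $m$-set with $\sigma$-minority $S$, and put $s=|S|$. Define
$$F(e)=\begin{cases}\omega(e)_+&\text{if }s\le k,\\ g_s\,|e\cap U|&\text{if }s>k\text{ and }S\cap U=\emptyset,\\ g_s\,|e\setminus U|&\text{if }s>k\text{ and }S\subset U,\\ 0&\text{if }s>k\text{ and }S\text{ is split}.\end{cases}$$
A tie between the sides causes no ambiguity, since then $g_s=0$.

**Lemma 4.3.** *For this function, $[F]_u\le2u(m-u)\rho_m(\delta)$.*

Finally, suppose that typical pairs $(\sigma,H)$ and $(\tau,H')$ have helpful changes with the same adjacency matrix. We use the following terms.

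- $K\subset H$ and $K'\subset H'$ consist of the hyperedges that were not deleted.
- $\Gamma$ is the graph of pairs covered by both $K$ and $K'$.
- $\gamma(e)$ is the sum of $\omega$ over the edges of $\Gamma$ inside $e$.
- A hyperedge $e'\in K'$ is *good* if it contains no set that meets $U$ and is crowded in $H$.
- For $e\in K$ and $e'\in K'$, the intersection $e\cap e'$ is *large* if it has more than $2\theta-1$ vertices. It is *shared* if, in addition, its $\sigma$-minority and its $\tau$-minority both have size greater than $k$.

Hyperedges added to $H$ are $\sigma$-pure. Hence **every $\sigma$-mixed pair inside a hyperedge of $K'$ belongs to $\Gamma$.**

**Lemma 4.4.** *Under (7), every good split $e'\in K'$ satisfies*
$$\gamma(e')\le F(e')+\sum_{e\in K:\ e\cap e'\text{ shared}}\omega(e\cap e').$$

### 4.2 Proof

*Proof of Proposition 2.3.* The cut weight of $\tau$ minus that of $\sigma$ is $\sum_{e\in\widetilde H}\omega(e)$. Pure hyperedges have $\omega=w\ge0$. So the minimum of this difference over helpful changes is
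$$\sum_{e\in H\ \sigma\text{-pure}}w(e)-\sum_{e\in H\ \sigma\text{-mixed}}(-\omega(e))_+.$$
If $\omega(e)>0$, the minority of $e$ has size at most $(m-2)/2$. Reversing the signs on $U$ and using Lemma 4.2 gives $[(-\omega)_+]_u=[\omega_+]_u\le2u(m-u)\rho_m^*$. By (5), the minimum is at least $(a-b\rho_m^*)\mu-o(\ell d)$. This proves the first claim.

For $\ell=2$, only the term $u=1$ matters. By (T1) and (6), the minimum then equals $(a-b\rho_m^*)\mu+o(d)$, which proves the second claim. □

*Proof of Theorem 2.1, part 1.* If $\delta<1/2$, apply Theorem 2.2. If $k=\lfloor(m-2)/2\rfloor$, then $\rho_m(\delta)=\rho_m^*$ by (6), and Proposition 2.3 applies. So assume (7).

The estimator outputs any $\tau$ for which some typical $(\tau,H')$ has a helpful change with the observed matrix. With high probability $\sigma$ qualifies. Suppose that some $\tau\ne\pm\sigma$ also qualifies.

We first bound the number of hyperedges of $K'$ that are not good. Assign each one to a vertex $i\in U$ in one of its crowded sets. By (2) for $H'$, a constant fraction of those assigned to $i$ can be chosen disjoint outside $i$. By (T2) for $H$, their total number is $O(\ell d/\log n)$.

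Let $\Sigma$ be the sum of $\omega(e\cap e')$ over all $(e,e')\in K\times K'$ with shared intersection. By (2), each $e'$ contributes $O(1)$ to $\Sigma$. Unsplit hyperedges contribute nothing to either $\gamma$ or $\Sigma$. Every $\tau$-pure $e'\in H'$ lies in $K'$, has no shared intersection, and satisfies $\gamma(e')=-w(e')$. Apply Lemma 4.4 to the remaining good hyperedges. With Lemma 4.3 and (5), we obtain
$$\sum_{e'\in K'}\gamma(e')\le(b\rho_m(\delta)-a)\mu+\Sigma+o(\ell d).$$
Exchanging the two explanations reverses the sign of $\omega$. It preserves $\Gamma$, $\mu$ and the shared intersections. Hence
$$-\sum_{e\in K}\gamma(e)\le(b\rho_m(\delta)-a)\mu-\Sigma+o(\ell d).$$

A pair covered twice by a hypergraph is crowded in it. So by (T2) and (2), both $\sum_{K}\gamma$ and $\sum_{K'}\gamma$ equal $\sum_{ij\in\Gamma}\omega(ij)+o(\ell d)$. Adding the two inequalities gives
$$0\le2(b\rho_m(\delta)-a)\mu+o(\ell d),$$
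which is false for large $n$. □

It remains to prove the four lemmas.

*Proof of Lemma 4.1.* Each count in (T1) is binomial with mean $O(\ell d)$. By the Chernoff bound, it violates (T1) with probability at most $2\exp(-c\ell d^{1/3}\log^{2/3}n)$. This suffices for a union bound over at most $n^\ell$ bisections for each $\ell$.

A crowded set $W$ is witnessed by at most $\kappa(m)+1$ hyperedges, which meet $W$ in $z_1,z_2,\ldots\ge2$ vertices and satisfy $\sum_j(z_j-1-\delta)>|W|-1-\delta$. Fix $i$ and one of the finitely many intersection patterns. The expected number of witnesses of this pattern with $i\in W$ is
$$O\big(n^{|W|-1-\sum_j(z_j-1-\delta)}\big)=O(n^{\delta-c}).$$
In a family of crowded sets that are disjoint outside $i$, each hyperedge helps to witness at most $m$ sets. So a constant fraction of the family has pairwise disjoint witnesses. Now (1) and a union bound give (T2). □

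*Proof of Lemma 4.2.* We have $\omega>0$ when its two factors have the same sign. By symmetry, take both positive and double the sum. If there are $j_1$ minus signs in $U$ and $j_2$ outside, the minority has size $j_1+j_2$. By (6),
$$[F_j]_u=2u(m-u)\sum_{\substack{j_1<u/2,\ j_2<(m-u)/2\\ j_1+j_2\le j}}\beta(u-1,j_1)\,\beta(m-u-1,j_2).$$
Concatenation maps pairs of ballot sequences of these lengths injectively to ballot sequences of length $m-2$. So the last sum is at most $\sum_{s\le j}\beta(m-2,s)=\binom{m-2}j$. □

*Proof of Lemma 4.3.* By Lemma 4.2 and (6), the terms with $s\le k$ contribute at most $2u(m-u)\sum_{s\le k}\binom{m-1}sg_s/(m-1)$. Each $s>k$ contributes
$$2g_s\left[u\binom{m-u}s+(m-u)\binom us\right]=2u(m-u)\,\frac{g_s}s\left[\binom{m-u-1}{s-1}+\binom{u-1}{s-1}\right].$$
Since $s\ge2$, the last bracket is at most $\binom{m-2}{s-1}=\frac s{m-1}\binom{m-1}s$. □

*Proof of Lemma 4.4.* Let $S$ be the $\sigma$-minority of $e'$, and put $s=|S|$. All negative pairs of $e'$ lie in $\Gamma$, so $\gamma(e')\le\omega(e')$. If $s\le k$, no intersection is shared and we are done.

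Assume $s>k$, so that (8) holds. Goodness gives
$$\sum_{e\in K}\kappa(|e\cap W|)\le\kappa(|W|)\quad\text{for all }W\subset e'\text{ meeting }U.\tag{9}$$
We will use that $\binom z2\le\kappa(z)$ for $z\le2\theta-1$.

When $S$ is not split, let $X$ be whichever of $e'\cap U$ and $e'\setminus U$ is disjoint from $S$. Then $F(e')=g_s|X|$. Each split pair of $e'$ has exactly one end in $X$, and each vertex of $X$ lies in exactly $s$ negative pairs.

*Case 1: no intersection with $e'$ is large.* By (9), each $W\subset e'$ meeting $U$ spans at most $\kappa(|W|)$ edges of $\Gamma$. Let $f$ be the number of positive edges of $\Gamma$ in $e'$. Then $s(m-s)+f\le\kappa(m)$, so $f<m-s$ by (8). If $S$ is split, each vertex of $e'\setminus S$ forms a negative pair with a vertex of $S$, and so $\gamma(e')<0$.

If $S$ is not split, let $v\in X$ have $x>s$ positive $\Gamma$-neighbors in $e'$. Apply the edge bound first to the set consisting of $v$, these neighbors and $S$, and then to $e'$. This gives
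$$(x+1)s+x\le\kappa(x+s+1),\qquad s(m-s)+x\le\kappa(m).\tag{10}$$
The first inequality is (3) when $s\le\theta$, and the second is (3) when $s>\theta$. So $x-s\le g_s$. Summing over $X$ gives $\gamma(e')\le F(e')$.

*Case 2: some $Q=e_0\cap e'$ is large.* We claim that $e_0$ is unique, that the $\sigma$-minority of $Q$ has size $s$, and that
$$\gamma(e')-\omega(Q)\le F(e').\tag{11}$$
These claims prove the lemma if $Q$ is shared. If it is not shared, its $\tau$-minority has size at most $k<s$. Then $\omega(Q)<0$, and the lemma again follows.

If some intersection is all of $e'$, then (9) excludes any other intersection of size at least two, and the claims hold. Assume that this does not happen. By (9),
$$\sum_{e\in K\setminus\{e_0\}}\kappa(|e\cap W|)\le\theta\,|W\setminus Q|\quad\text{for }Q\subset W\subset e'\text{ meeting }U.\tag{12}$$
Since $z-1\le\kappa(z)$, it follows that
$$v\in e'\setminus Q\text{ has at most }\theta\text{ }\Gamma\text{-neighbors in }Q\text{ if }Q\cup\{v\}\text{ meets }U.\tag{13}$$

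Choose $v\in e'\setminus Q$ so that $Q\cup\{v\}$ meets $U$. Suppose that some $v'\in e'\setminus Q$ has the opposite $\sigma$-sign to $v$. The set $W=Q\cup\{v,v'\}$ then has $|Q|+1>2\theta$ mixed pairs meeting $\{v,v'\}$. A hyperedge with $z\geq 2$ vertices in $W$ covers at most $2z-3\le\kappa(z)$ of them. This contradicts (12).

So $Q$ contains the whole side opposite to $v$. By (13), that side has size at most $\theta<s+1$. Its size is therefore $s$, and $s\le\theta$. Also $|Q|>2\theta-1$ gives $m>|Q|\ge2s$. Thus that side is $S$, and $S$ is a $\sigma$-minority of $Q$.

Suppose that a second hyperedge has a large intersection $Q_1$. It also contains $S$, so $\kappa(|Q_1|)\ge1+\theta|Q_1\setminus Q|$. Take $W=Q\cup Q_1\cup\{v\}$. If $v\in Q_1$, this already contradicts (12). Otherwise, the hyperedges covering the pairs from $v$ to $S$ add at least $s$ to the left side. Since $1+s>\theta$, this again contradicts (12). Hence $e_0$ is unique.

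Consequently, each $W$ as in (12) spans at most $\theta|W\setminus Q|$ edges of $\Gamma$ that are not inside $Q$. Every vertex of $e'\setminus Q$ has $s$ edges to $S$. Taking $W=e'$, there are fewer than $|e'\setminus Q|$ positive edges not inside $Q$. If $S$ is split, every vertex of $e'\setminus Q$ has a negative edge to $S$, and (11) follows.

If $S$ is not split, then (13) and $\theta<s+1$ exclude positive edges between $Q$ and $e'\setminus Q$. Let a vertex of $X\setminus Q$ have $x>s$ positive neighbors. Adding it and these neighbors to $Q$ gives
$$(x+1)s+x\le\theta(x+1)\le\kappa(x+s+1).$$
This is the first inequality in (10). Since $s\le\theta$, we get $x-s\le g_s$. Summing over $X\setminus Q$ proves (11). □

## 5 Impossibility

Assume the hypotheses of part 2 of Theorem 2.1. Since $1<a/b<\rho_m(\delta)$, we have $m\ge4$ and $\theta>2$.

### 5.1 Sketch of Proof

We hide the label of a vertex $i$ by giving its row of $A$ two explanations. For example, take $m=4$ and $\sigma_i=+1$, and measure counts in units of $d/8$. The vertex $i$ has $a$ hyperedges whose other labels are $+++$, $b$ with $---$, and $3b$ with $+--$. If $a<2b$, the adversary keeps these, raises the first count to $2b$, and deletes the other hyperedges at $i$. Now $i$ has equally many neighbors on the two sides.

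The label is still visible, because the triples $+--$ leave paths of length two among the neighbors of $i$. The adversary therefore forges an equal number of paths $+,-,+$, using hyperedges that avoid $i$. The neighborhood contains enough covered pairs for this once $d^2\gg n$. Finally, pure hyperedges are added to erase the remaining evidence inside the communities.

The use of two hypergraphs with matching projections is in the spirit of the ambiguous graphs of [BGP24]. Here the projections need only match in row $i$ and between the communities, but the ambiguous structure must absorb every pure hyperedge at $i$.

For each $s$ with $g_s>0$, put $x_s=s+g_s$ and $y_s=m-1-s-x_s$. Sums over $s$ below run over these values. Choose multiples $N_s$ of $(m-1)\binom m2$ with
$$N_s=(1-\varepsilon+o(1))\,b\binom{m-1}s2^{1-m}d,\qquad \frac1{m-1}\sum_sN_sg_s\ge(1+\varepsilon)\,a\,2^{1-m}d.\tag{14}$$
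This is possible for small $\varepsilon>0$, because $a<b\rho_m(\delta)$.

A *template* is the following random structure on abstract points, called *slots*. Each slot has a sign.

1. Create $N=\sum_sN_sx_s$ *core* slots of each sign.
2. For each sign $\xi$ and each $s$, form $N_s$ *$\xi$-blocks*. Each has $s$ core slots of sign $\xi$, $x_s$ core slots of sign $-\xi$, and $y_s$ new *free* slots of sign $-\xi$. The core positions of the $\xi$-blocks are filled by a uniform sign-preserving injection, independently for the two values of $\xi$.
3. List the opposite-sign pairs inside the $+$-blocks in a fixed order of positions, and do the same for the $-$-blocks. The lists have equal length. For corresponding pairs $v_0v_1$ and $v_3v_4$, with $v_1,v_3$ of sign $+$, create a new slot $v_2$ of sign $-$. Call $v_0v_1v_2v_3v_4$ a *path*. For $j=1,2,3$, create a set $L_j$ of $m-2$ new slots of sign opposite to $v_j$.

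The $\xi$-blocks use all core and free slots of sign $-\xi$. They leave $\sum_sN_sg_s$ core slots and $\sum_sN_sy_s$ free slots of sign $\xi$. Divide each of these two leftover sets into *groups* of size $m-1$.

Define a hypergraph $T_i^\xi$ on the slots and $i$. Its hyperedges are the unions of $\{i\}$ with each $\xi$-block and with each of these groups, together with the following *stars*, for every path and $j=1,2,3$:
$$\{v_j,v_{j+1}\}\cup L_j\quad\text{if }\xi=+,\qquad\qquad\{v_j,v_{j-1}\}\cup L_j\quad\text{if }\xi=-.$$

Both $T_i^+$ and $T_i^-$ join $i$ exactly once to each core or free slot. They also cover the same opposite-sign pairs of slots, with the same multiplicities. Indeed, both cover the four edges of each path and the pairs from $v_j$ to $L_j$.

Fix an integer $t$, and let $B$ contain $t$ vertices from each community. Let $V_\pm$ be the communities with $B$ removed. An *ideal placement* consists of an independent template for each $i\in B$, together with an independent uniform *value* in $V_\xi$ for every slot of sign $\xi$. Given $B$ and $V_\pm$, its law does not depend on the labels in $B$. Let $\mathcal T$ be the image of $\bigcup_{i\in B}T_i^{\sigma_i}$ under the values.

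**Lemma 5.1.** *Given $\sigma$ and $B$, one can couple $H$ with an ideal placement so that the following hold with high probability. The members of $\mathcal T$ are distinct $m$-sets, every mixed member belongs to $H$, and every pure hyperedge of $H$ meeting $B$ belongs to $\mathcal T$.*

The second lemma is a simple-hypergraph variant of the integral design theorem of Graver and Jurkat [GJ73] and Wilson [Wil73]. Call a symmetric integer matrix $\Delta$ with zero diagonal *divisible* if $m-1$ divides every row sum and $\binom m2$ divides $\sum_{i<j}\Delta_{ij}$. Write $\|\Delta\|_1=\sum_{i<j}|\Delta_{ij}|$.

**Lemma 5.2.** *Let $m\ge4$. For large $r$, there is an $m$-uniform hypergraph $R$ on $[r]$ with the following property. If $E$ is an $m$-uniform hypergraph on $[r]$, $\Delta$ is divisible, and $|E|+\|\Delta\|_1\le cr^2$, then some $m$-uniform hypergraph $E'\supset E$ on $[r]$ has $A(E')=A(R)+\Delta$.*

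### 5.2 Proof

*Proof of Theorem 2.1, part 2.* The adversary picks $B$ uniformly. It then samples the placement from its conditional law given $H$ in the coupling of Lemma 5.1. If the conclusion of that lemma fails, it does nothing.

Otherwise, call the entries of $A(\mathcal T)$ in $B\times[n]$ and $V_+\times V_-$ its *visible part*. By the construction of $T_i^\pm$, this part is a function of the placement alone, and does not depend on the labels in $B$.

Let $M_\pm$ be the block of $A(\mathcal T)$ on $V_\pm$. It has three properties.

- Its mass is $\|M_\pm\|_1=O(d)\le n$.
- Its row sums modulo $m-1$ are determined by the visible part, because $m-1$ divides the row sums of $A(\mathcal T)$.
- Its sum over pairs is divisible by $\binom m2$. Indeed, $\binom m2$ divides the number of blocks for each $s$, the number of groups, and the number of paths.

For each attainable vector of residues, fix in advance a symmetric integer matrix with zero diagonal, those row residues, mass at most $n$, and sum over pairs divisible by $\binom m2$. Let $M_\pm^0$ be the matrix fixed for the residues of $M_\pm$. Then $M_\pm^0-M_\pm$ is divisible.

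With high probability, $H$ has $O(nd)=o(n^2)$ hyperedges. Apply Lemma 5.2 on $V_\pm$, taking $\Delta=M_\pm^0-M_\pm$ and letting $E$ consist of the hyperedges of $H$ inside $V_\pm$. This gives hypergraphs $E_\pm'$. The adversary returns
$$\widetilde H=\mathcal T\cup E_+'\cup E_-'.$$
It contains all pure hyperedges of $H$, and its mixed hyperedges lie in $H$. So it is a helpful change. Its adjacency matrix consists of the visible part and the two blocks $A(R)+M_\pm^0$.

Thus, with probability $1-o(1)$, the observation equals a fixed function of $B$, $V_\pm$ and the ideal placement. Given these, the labels in $B$ are uniform over $\binom{2t}t$ possibilities. Every estimator therefore succeeds with probability at most $\binom{2t}t^{-1}+o(1)$. Letting $t\to\infty$ sufficiently slowly completes the proof. □

*Proof of Lemma 5.1.* In an ideal placement, some hyperedge repeats a vertex with probability $O(d/n)$. Hyperedges through $i$ use disjoint slots, and each star has $m-2$ private slots. So two hyperedges coincide with probability $O(d^2/n^{m-2})=o(1)$. This proves the first assertion. Also, with high probability no hyperedge of $H$ contains two vertices of $B$.

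We now generate $H$ together with a placement whose law is within $o(1)$ of ideal in total variation, which is sufficient. For each $i\in B$, put $\xi=\sigma_i$. Create the core slots, the $\xi$-blocks and the groups of leftover core slots. Also create $m+1$ *pools* of $n$ spare slots each. One pool has sign $\xi$ and will supply the remaining free slots. The other $m$ have sign $-$ and will supply the slots $v_2$. Give all these slots independent uniform values.

*Step 1: hyperedges through $i$.* By (14) and the Chernoff bound, with high probability $i$ lies in at least $N_s$ hyperedges with exactly $s$ other vertices of sign $\xi$, for each $s$ with $g_s>0$. Also, its number of pure hyperedges is at most the number of groups of core slots.

Given these counts, the hyperedges of each kind are uniformly random distinct sets. So we may generate them from the values already drawn. The $\xi$-blocks supply some of the mixed hyperedges, and an initial list of the groups supplies all the pure ones. This coupling fails only when a tuple of values repeats a vertex or two tuples give the same set, which has probability $o(1)$.

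*Step 2: a digraph independent of the values.* Let $J=\lceil\log n\rceil$. For each tuple in $V_\pm\times V_\mp^{m-1}$ and each color in $[J]^2$, draw an independent Poisson number of points with mean $q_m/((m-1)!J^2)$. An $m$-set with one vertex in $V_\pm$ and the rest in $V_\mp$ receives a point with probability $1-e^{-q_m}\le q_m$, independently of other sets. We can therefore generate the hyperedges avoiding $B$ so that every such set with a point belongs to $H$. This is independent of Step 1.

There are $O(n)$ slots, so with high probability each vertex is the value of at most $J$ of them. Number the slots at each vertex. For slots $v,v'$ of opposite signs, draw an arc $v\to v'$ if some point has a tuple beginning with their two values and a color equal to their two numbers. Choose one such point uniformly, and call its last $m-2$ coordinates the *mark* of the arc.

Different ordered pairs of slots inspect different points. Hence, given the values, the arcs are independent with a common probability $\pi=n^{\delta-1-o(1)}$, and their marks are independent uniform tuples. In particular, the digraph is independent of the values and of the $\xi$-blocks.

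*Step 3: forging the $(-\xi)$-blocks.* For each $s\ge1$ with $g_s>0$, we need $N_s$ blocks. Each consists of $x_s$ core slots of sign $\xi$, $y_s$ slots from the first pool, and $s$ core slots of sign $-\xi$. We require all arcs from its $+$ slots to its $-$ slots to be present. Choose these blocks successively, each uniformly among the valid ordered choices of slots not yet used in this step.

At least $(m-1)N_0\ge cd$ core slots of each sign, and at least $n/2$ pool slots, always remain. Fix such remaining sets, and let $Y$ count the valid blocks. Janson's inequality [JŁR00, Theorem 2.14] gives $\mathbb P(Y=0)\le\exp(-(\mathbb EY)^2/(2\bar\Delta))$. Here $\bar\Delta$ is the expected number of ordered pairs of valid blocks sharing an arc, including equal pairs. Classifying these pairs by their common slots gives
$$\frac{(\mathbb EY)^2}{\bar\Delta}\ge c\min d^{x+z}n^y\pi^{(x+y)z}=d\,\min n^{h(x,y,z)/\theta-o(1)},$$
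where
$$h(x,y,z)=(\theta-1)(x+z-1)+\theta y-(x+y)z.$$
The minimum is over $0\le x\le x_s$, $0\le y\le y_s$ and $1\le z\le s$, with $x+y\ge1$.

We check that $h>0$. It is affine in $z$, and $h(x,y,1)=(\theta-2)x+(\theta-1)y>0$. For $s\ge2$,
$$h(x,y,s)=(\theta-1)(s-1)-(s+1-\theta)x-(s-\theta)y.$$
This is positive if $\theta\ge s+1$. Otherwise it is at least the slack in (3) at $x=x_s$. That slack is strictly increasing in $\theta$, so it can vanish only at a jump of $\rho_m$. It is therefore positive.

Thus $\mathbb P(Y=0)\le\exp(-dn^c)$. There are $n^{O(d)}$ possible sets of used slots, so with high probability the procedure never gets stuck. Afterwards, divide the remaining core slots of sign $\xi$ uniformly into the $N_0$ blocks with $s=0$.

*Step 4: completing the paths.* Each slot serves as $v_1$ in at most $m$ paths, and as $v_3$ in at most $m$ paths. By König's edge-coloring theorem, we can divide the paths into $m$ classes, each having distinct slots $v_1$ and distinct slots $v_3$. Give each class one of the last $m$ pools.

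For each path, choose an unused $v_2$ from its pool with $v_1\to v_2\to v_3$ if $\xi=+$, and with $v_3\to v_2\to v_1$ if $\xi=-$. The relevant arcs have not been inspected before. So each choice fails with probability at most $(1-\pi^2)^{n/2}\le\exp(-n^{2\delta-1-o(1)})$.

Together with Step 3, we now have $v_1\to v_2\to v_3\to v_4$ if $\xi=+$, and $v_3\to v_2\to v_1\to v_0$ if $\xi=-$. Give $L_j$ the mark of the arc leaving $v_j$ as its values. Every star with distinct vertices then belongs to $H$.

*Step 5: the law of the placement.* The law of the digraph and the rule in Step 3 are invariant under permutations of the core slots of each sign, separately for each $i$. Given that Step 3 succeeds, the core positions of the $(-\xi)$-blocks are therefore filled uniformly. They are filled independently of the $\xi$-blocks and independently for different $i$.

The choices in Steps 3 and 4 use neither values nor marks, and all chosen arcs are distinct. So the values of all slots in the templates are independent and uniform. Apart from failure events of total probability $o(1)$, the placement is ideal. □

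*Proof of Lemma 5.2.* We use three kinds of moves.

1. Add or remove one hyperedge.
2. For distinct $x,y$ and an $(m-1)$-set $S$ avoiding them, add $S\cup\{x\}$ and remove $S\cup\{y\}$. This transfers $m-1$ units of row sum from $y$ to $x$.
3. For distinct $x,y,z,v$ and an $(m-2)$-set $S$ avoiding them, add $S\cup\{x,y\}$ and $S\cup\{z,v\}$, and remove $S\cup\{y,z\}$ and $S\cup\{v,x\}$. This changes the entries $xy,yz,zv,vx$ by $+1,-1,+1,-1$, and changes nothing else.

Include each $m$-set in $R$ independently with probability $1/2$. For a move with prescribed named vertices, different choices of $S$ involve disjoint collections of $m$-sets. By the Chernoff bound and a union bound, we can fix $R$ so that every such move, and each move of the first kind, can be carried out on $R$ in at least $c'r^{m-2}\ge c'r^2$ disjoint ways.

Start from $R\cup E$. The deficit $A(R)+\Delta-A(R\cup E)$ is divisible and has mass $O(|E|+\|\Delta\|_1)$. Moves of the first kind make its total zero. Moves of the second kind then make all its row sums zero.

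Now use moves of the third kind. The cycle $(x,y,1,2)$ clears each entry $xy$ with $x,y\notin\{1,2\}$. The cycle $(2,x,1,3)$ then clears each entry $2x$ with $x>3$. Only the entries $1x$ and $23$ can remain, and the zero row sums force them to vanish.

This takes $O(|E|+\|\Delta\|_1)$ moves. Each $m$-set that lies in $E$ or was touched earlier blocks at most one way of making a given move. If $c$ is small enough, every move can avoid all these sets. The resulting hypergraph is $E'$. □

## 6 Conclusion

Aggregating a hypergraph and changing it helpfully are each harmless for exact recovery. Together they remain harmless when $m\le3$ or $d=o(\sqrt n)$. For $m\ge4$ and $d=n^\delta$ with $1/2<\delta<1$, they create the sharp threshold $a/b=\rho_m(\delta)$. This threshold climbs from $m-2$ to a central binomial coefficient, where min-bisection becomes optimal. For example, with $m=4$ and $a/b=3/2$, robust recovery is possible at degree $n^{0.4}$ and impossible at degree $n^{0.6}$, for every method based on $A$ or $L$.

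Our thresholds are information-theoretic. The estimators use exhaustive search, and we make no claim about polynomial time. We have not treated the boundary $a/b=\rho_m(\delta)$ or the windows around the jumps, and the impossibility proof covers only $\delta<1$.
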